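\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{An Area Law For Exchange In Transport Systems With Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transport system lets consumers exchange goods if the same traffic can deliver both their original orders and the exchanged ones. This paper determines what that ability costs when the transportation cost is linear in mass, several routes per order are allowed, and sources and consumers lie on two parallel hyperplanes at a distance $L$ no smaller than their horizontal spread. Up to dimensional constants, $L$ times the least extra cost equals the quadratic costs of the two plans plus the least area of a surface spanning their difference. For parallel orders on a lattice in a convex body, the sharp coefficient of the area as $L\to\infty$ is $\pi$. As an application, we solve asymptotically the linear-cost case of Xia and Xu's problem of minimizing transportation cost minus exchange value, for large lattice economies in which each consumer prefers a nearby variety. The limit is a convex problem containing Plateau's functional, and it has a threshold at which exchange begins.
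\end{abstract}
\maketitle

\section{Introduction}

Optimal transportation judges a delivery system by its cost. In the Monge--Kantorovich problem (e.g. \cite{AGS}, \cite{villani}) the cost is linear in mass and goods travel along straight lines. In ramified transportation (e.g. \cite{gilbert}, \cite{xia1}, \cite{book}, \cite{survey}) an edge carrying mass $w$ costs $w^\alpha$ per unit length with $\alpha<1$, and routes merge. Xia and Xu \cite{XX} found a second reason for routes to meet. Loads can be swapped at a meeting point, so one transport path $G$ may be compatible with many transport plans. They measured the resulting welfare gain by an \textit{exchange value} $\mathcal V(G)$, gave criteria for it to be positive, and proposed to minimize
\begin{equation}\label{H}
H_{\alpha,\sigma}(G)=\M_\alpha(G)-\sigma\mathcal V(G)
\end{equation}
over the paths compatible with the original plan $\bar q$. Later work has treated allocation \cite{XX2}, payoffs at the boundary \cite{XX3} and compatibility with transport maps \cite{XS}. To solve (\ref{H}), one must also know how much it costs to make a given exchange possible. We answer this question for $\alpha=1$. There are then no economies of scale, so the effect of exchange on the design is isolated.

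As an illustration, place $n$ unit sources evenly on a horizontal circle of radius $R$, with a consumer at height $L\gg R$ above each. Every consumer has ordered the good below her, but prefers the one ordered by her left neighbor. Shipping the preferred goods directly would add only about $2\pi^2R^2/(nL)$ to the cost, but that system could not deliver the original orders. To allow both, one carrier can follow a helix and meet all the others in turn. This adds about $2\pi\cdot\pi R^2/L$, however large $n$ is. We will see that a charge proportional to the enclosed area $\pi R^2$ cannot be avoided. We will also see that if the disc is filled with a fine lattice of other delivery lines, the charge can be halved, and no more, although the consumers on those lines exchange nothing.

In general, put the sources on $\R^d\times\{0\}$ and the consumers on $\R^d\times\{L\}$. For a plan $q$, let $c(q)$ be its total squared horizontal displacement, and let $J_q$ be the weighted sum of the oriented horizontal segments from sources to consumers. Then $J_q-J_{\bar q}$ is a cycle. Write $\A$ for the least area of a surface with real multiplicities spanning a cycle. Let $P_L(\bar q,q)$ be the least cost, in excess of vertical shipping, of a path compatible with both plans. Our results are the following.

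\begin{enumerate}
\item For all atomic measures and all pairs of plans, if $L$ is at least the horizontal diameter, then
\[
L\,P_L(\bar q,q)\asymp c(\bar q)+c(q)+\A(J_q-J_{\bar q}),
\]
with constants depending only on $d$ (Theorem \ref{general}).
\item Suppose that equal masses occupy the points of a cubic lattice in a convex body, and that $\bar q$ is the vertical plan. Then
\[
L\,P_L(\bar q,q)=(\pi+o(1))\,\A(J_q)\qquad\text{as } L\to\infty \text{ and } c(q)/\A(J_q)\to0,
\]
uniformly in the mesh and in $q$ (Theorem \ref{sharp}).
\item Suppose in addition that utilities are linear, with a quadratic loss in the distance to a nearby ideal variety. If the mesh tends to zero first, then the rescaled infimum of $H_{1,\sigma}$ converges to the minimum of an explicit convex functional, and the trade flows of asymptotically optimal systems converge to its minimizer (Theorem \ref{limit}). For $d=2$ this is the two-phase obstacle functional with a gradient constraint.
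\end{enumerate}

When the original plan is vertical, an exchange made of bilateral swaps has $J_q=0$. The area term is therefore a transportation charge for the lack of a double coincidence of wants, an obstacle studied without geometry by Ostroy and Starr \cite{OS}. It is nonlocal, and it can far exceed the cost of moving the goods. In (3), goods are displaced by $O(\varepsilon)$ and $c(q)=O(\varepsilon^2)$, while the area is of order $\varepsilon$ once exchange begins.

Our setting differs from \cite{XX} in two ways besides the geometry. First, (\ref{H}) is posed there for $\alpha<1$, and we treat its limit as $\alpha\uparrow1$ (Remark \ref{alpha}). Second, we do not require the route from a source to a consumer to be unique. The lower bounds hold with or without that requirement, but the constructions use several routes. We know of no earlier area law for exchange. The proofs borrow Whitney's passage from cochains to differential forms \cite{whitney}, and the bisection argument of the sewing lemma \cite{sewing}. The construction behind the constant $\pi$ is suggested by magnetization currents in physics, where a varying density of small loops produces a net flow.

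Section 2 recalls the exchange value and the area of a cycle. Section 3 proves the two area laws. Section 4 applies them to (\ref{H}). The following notation is used throughout.

\begin{itemize}
\item $X$: a compact convex subset of $\R^d$, $d\ge2$, with nonempty interior and diameter $D$.
\item $\ba,\bb$: finite atomic measures on $X$ with the same total mass $|\ba|$.
\item $\iota$: the diagonal plan from a measure to itself.
\item $\ba_h$: the measure with mass $h^d$ at each point of $X\cap h\Z^d$.
\item $P_L$: the surcharge, see (\ref{P}).
\item $c(q)$, $J_q$: the quadratic cost and the trade flow of a plan, see (\ref{cJ}).
\item $\A(Z)$: the area of a cycle, see (\ref{area}).
\end{itemize}
We call an image measure a \textit{law} even when its total mass is not one.

\section{Exchange Value and the Area of a Cycle}

\subsection{Transport Paths and Exchange Value}

An atom $x$ of $\ba$ stands for a source at $(x,0)$, and an atom $y$ of $\bb$ for a consumer at $(y,L)$. A \textit{transport plan} is a nonnegative matrix $q=(q_{xy})$ with marginals $\ba$ and $\bb$. A \textit{transport path} $G$ is a finite directed graph in $\R^{d+1}$ with straight edges and positive weights $w(e)$. Its net outflow is $\ba(x)$ at the source $x$, $-\bb(y)$ at the consumer $y$, and zero at all other vertices. Its cost is
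\[
\M_\alpha(G)=\sum_e w(e)^\alpha\,\mathrm{length}(e).
\]
A \textit{route} is a directed path in $G$, with distinct vertices, from a source to a consumer.

\begin{definition}
A plan $q$ is compatible with $G$ if the routes can be given nonnegative weights so that those through each edge $e$ have total weight $w(e)$, and those from $x$ to $y$ have total weight $q_{xy}$. The surcharge of two plans is
\begin{equation}\label{P}
P_L(\bar q,q)=\inf\{\M_1(G)-L|\ba| : \bar q\text{ and }q\text{ are compatible with }G\}.
\end{equation}
\end{definition}

When routes are unique, this notion of compatibility is that of \cite{XX}. In the economy of \cite{XX}, consumer $y$ has a utility function $u_y$, a price vector $p_y$ and a wealth, and orders a utility maximizing bundle $\bar q_y=(\bar q_{xy})_x$. Let $e_y(p_y,u)$ be the least expenditure that gives her utility $u$, and put $S(q)=\sum_y e_y(p_y,u_y(q_y))$. Call $q$ \textit{acceptable} if $u_y(q_y)\ge u_y(\bar q_y)$ for every $y$. The exchange value of a path $G$ compatible with $\bar q$ is
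\[
\mathcal V(G)=\max\{S(q)-S(\bar q): q\text{ is acceptable and compatible with }G\}.
\]
Taking the infimum over such $G$ gives
\begin{equation}\label{reduce}
\inf_G H_{1,\sigma}(G)=L|\ba|+\inf_{q\text{ acceptable}}\big\{P_L(\bar q,q)-\sigma\,(S(q)-S(\bar q))\big\}.
\end{equation}

\begin{remark}\label{alpha}
On a path compatible with a plan, $w(e)\le|\ba|$, so $\M_\alpha\ge|\ba|^{\alpha-1}\M_1$. Also $\M_\alpha(G)\to\M_1(G)$ for each $G$. Hence $\inf H_{\alpha,\sigma}\to\inf H_{1,\sigma}$ as $\alpha\uparrow1$ in every fixed economy.
\end{remark}

\subsection{The Area of a Cycle}

By a $k$-current we mean a finite, compactly supported measure on $\R^d$ with values in $k$-vectors. It acts on $k$-forms, and $\partial T(\omega)=T(d\omega)$. For a $2$-covector, $|\omega|$ is the largest value of $\omega(\zeta)$ on unit simple $2$-vectors $\zeta$, that is, on oriented planes. The mass $\M(T)$ is the dual norm. A curve is identified with the current of integration along it, and $[x,y]$ is the oriented segment. Put
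\begin{equation}\label{cJ}
c(q)=\int|x-y|^2\,dq,\qquad J_q=\int[x,y]\,dq .
\end{equation}
A \textit{cycle} is a $1$-current $Z$ with $\partial Z=0$. Its \textit{area} is the value of Plateau's problem with real coefficients,
\begin{equation}\label{area}
\A(Z)=\inf\{\M(T):\partial T=Z\}=\sup\{Z(\omega):|d\omega|\le1\}.
\end{equation}
The second equality is the Hahn--Banach theorem. It shows that $\A$ is subadditive for integrals of cycles as well as for sums.

\begin{lemma}\label{facts}
Let $Z$ be a cycle supported in $X$.
\begin{enumerate}
\item There is a positive measure $\nu$ of total mass $\A(Z)$, on pairs of a point $p\in X$ and an oriented plane $\zeta$, such that $T(\omega)=\int\omega_p(\zeta)\,d\nu$ satisfies $\partial T=Z$. In particular, $Z(\omega)\le\A(Z)\max_X|d\omega|$.
\item $\A(Z)\le \frac D2\M(Z)$.
\item If $\Phi$ is a $C^1$ map, then $\A(\Phi_\#Z-Z)\le\int|\Phi(p)-p|\max(1,\|D\Phi(p)\|)\,d|Z|$.
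\item If $Z$ is a closed Lipschitz curve of length $\lambda$, then $\A(Z)\le\lambda^2/(4\pi)$.
\item If cycles $Z_n$ in $X$ have bounded mass and converge weakly to $Z$, then $\A(Z_n-Z)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are standard. For (1), the nearest point projection onto $X$ does not increase mass, so a minimizer in $X$ exists by weak compactness. The unit ball of the mass norm is the convex hull of the unit simple $2$-vectors \cite[1.8.1]{federer}, which gives $\nu$. Items (2) and (3) are the cone and homotopy estimates \cite[4.1.9--4.1.11]{federer}. Item (4) is the sharp isoperimetric inequality in any codimension \cite{almgren}. For (5), by (3) a mollification at scale $s$ moves a cycle by at most $s$ times its mass in the norm $\A$. The mollified cycles converge in mass, so (2) applies to their differences.
\end{proof}

\section{The Surcharge Of An Exchange}

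This section proves the following two theorems.

\begin{theorem}\label{general}
There is a constant $C=C(d)$ such that, for all $\ba,\bb$ on $X$, all plans $\bar q,q$ from $\ba$ to $\bb$, and all $L\ge D$,
\[
\tfrac1{12}\big(c(\bar q)+c(q)+\A(J_q-J_{\bar q})\big)\le L\,P_L(\bar q,q)\le C\big(c(\bar q)+c(q)+\A(J_q-J_{\bar q})\big).
\]
\end{theorem}

\begin{theorem}\label{sharp}
For each $\eta>0$ there is a constant $C_\eta=C(\eta,X)$ such that, for all $h>0$, all plans $q$ from $\ba_h$ to itself, and all $L\ge C_\eta$,
\[
\big|L\,P_L(\iota,q)-\pi\A(J_q)\big|\le\eta\,\A(J_q)+C_\eta\,c(q).
\]
\end{theorem}

\subsection{Lower Bounds}

\begin{proposition}\label{lower}
Write $P=P_L(\bar q,q)$ and $Z=J_q-J_{\bar q}$. If $L\ge D$, then $c(\bar q)+c(q)+\A(Z)\le12LP$. If $0<\eta\le1$ and $L\ge6\pi D/\eta$, then
\[
\pi\A(Z)\le(1+\eta)^2LP+\frac{c(\bar q)+c(q)}{2\eta}.
\]
\end{proposition}

\begin{proof}
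Let $G$ be compatible with both plans, with route weights $\bar m_\gamma$ and $m_\gamma$. Take a route $\gamma$ from $x$ to $y$. Project it to $\R^d$, and then to the nearest points of $X$. Call the resulting curve $\hat\gamma$ and its length $\ell$. The length of $\gamma$ is at least $\sqrt{L^2+\ell^2}$. Put
\[
f(\ell)=L\big(\sqrt{L^2+\ell^2}-L\big)\ge\frac{\ell^2}{2+\ell/L}.
\]
With either set of weights, the weighted sum of $f(\ell)$ over the routes is at most $L(\M_1(G)-L|\ba|)$.

Let $s=|x-y|\le\min(\ell,D)$. The closed curve $Z_\gamma=\hat\gamma-[x,y]$ satisfies, by Lemma \ref{facts},
\[
\A(Z_\gamma)\le\min\{(\ell+s)^2/(4\pi),\ D\ell\}.
\]
The two sets of weights give the same weight to every edge, so $\sum\bar m_\gamma\hat\gamma=\sum m_\gamma\hat\gamma$. Therefore
\begin{equation}\label{split}
Z=\sum\bar m_\gamma Z_\gamma-\sum m_\gamma Z_\gamma .
\end{equation}
If $L\ge D$, then $s^2\le3f(s)\le 3f(\ell)$ and $\A(Z_\gamma)\le\min(\ell^2,L\ell)\le3f(\ell)$. Summing with both sets of weights proves the first claim.

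For the second claim, by (\ref{split}) it is enough to show that
\[
2\pi\A(Z_\gamma)\le(1+\eta)^2f(\ell)+s^2/\eta .
\]
If $\ell\le\eta L$, this follows from $(\ell+s)^2/2\le(1+\eta)\ell^2/2+s^2/\eta$ and $\ell^2/2\le(1+\eta)f(\ell)$. If $\ell>\eta L$, then $f(\ell)\ge\eta L\ell/3\ge2\pi D\ell$.
\end{proof}

This gives the lower bounds in both theorems.

\subsection{Exchange in Several Steps}

Our transport paths will be built in horizontal layers. For a measure on sequences $(z_0,\dots,z_n)$, we call the law of $(z_{t-1},z_t)$ its $t$-th \textit{step law}, and the law of $(z_0,z_n)$ its \textit{endpoint law}.

\begin{definition}
A scheme for $(\bar q,q)$ is a pair of finitely supported positive measures on $X^{n+1}$ that have the same step laws, and whose endpoint laws are $\bar q$ and $q$. Its energy is $(\sum_t\sqrt{c_t})^2$, where $c_t$ is the quadratic cost of the $t$-th step law. We let $E(\bar q,q)$ be the infimum of the energy over all $n$ and all schemes, and write $E(q)=E(\iota,q)$.
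\end{definition}

\begin{lemma}\label{schemes}
\begin{enumerate}
\item $P_L(\bar q,q)\le E(\bar q,q)/(2L)$ for every $L$, and paths in $X\times[0,L]$ suffice for this bound.
\item Let $\bar\mu,\mu$ be finitely supported measures on $X^{n+1}$ under which each $z_t$ has the same law. If their step laws are $\bar q_t,q_t$ and their endpoint laws are $\bar q,q$, then
\[
\sqrt{E(\bar q,q)}\le\sum_t\sqrt{E(\bar q_t,q_t)}.
\]
\item Let a measure on $X^3$ have step laws $q',q''$ and endpoint law $q$. Each of $c(q),c(q'),c(q'')$ is at most twice the sum of the other two, and $\A(J_{q'}+J_{q''}-J_q)$ is at most the sum of any two.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given a scheme, delete the steps with $c_t=0$. If none remain, use vertical edges. Otherwise divide $[0,L]$ into layers with thicknesses $L_t$ proportional to $\sqrt{c_t}$. Join the bottom of the $t$-th layer to its top by edges weighted by the $t$-th step law. This path is compatible with both plans. Since $\sqrt{L_t^2+s^2}\le L_t+s^2/(2L_t)$, its cost exceeds $L|\ba|$ by at most $\sum c_t/(2L_t)=(\sum\sqrt{c_t})^2/(2L)$.

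(2) Choose a scheme $(\bar\mu_t,\mu_t)$ for each $(\bar q_t,q_t)$. In a sequence drawn from $\mu$, replace the $t$-th step by a sequence drawn from $\mu_t$ conditionally on having those endpoints. Do the same with $\bar\mu$ and $\bar\mu_t$. The result is a scheme for $(\bar q,q)$ whose step laws are those of the chosen schemes.

(3) Use the triangle inequality, and the fact that the area of a triangle is at most half the product of any two sides.
\end{proof}

\subsection{Triangles and the General Upper Bound}

In this subsection, constants depend only on $d$. We will fill an exchange with triangles and assign each triangle to a source, whose carriers travel around it. The main difficulty is that no source may be asked for more than a fixed multiple of its own mass. For a function $f$ of two points, write
\[
\Delta f(x,y,z)=f(x,y)+f(y,z)-f(x,z).
\]

\begin{lemma}\label{triangles}
Let $q$ be a plan from $\ba$ to itself. There are a finite set $N\subseteq X$ containing the atoms of $\ba$, and real numbers $\lambda(w,x,y,z)$ indexed by atoms $w$ and points $x,y,z\in N$, such that
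\begin{align}
&\sum q_{xy}f(x,y)=\sum\lambda(w,x,y,z)\,\Delta f(x,y,z)\quad\text{whenever $f$ vanishes on the diagonal},\label{t1}\\
&\sum_{x,y,z}|\lambda(w,x,y,z)|\le C_0\,\ba(w)\quad\text{for each }w,\label{t2}\\
&\sum|\lambda(w,x,y,z)|\diam\{w,x,y,z\}^2\le C_0\big(c(q)+\A(J_q)\big).\label{t3}
\end{align}
Here $C_0$ depends only on $d$.
\end{lemma}

\begin{proof}
We may assume $c(q)>0$. Choose $\kappa>0$ with $\kappa^2|\ba|\le c(q)$. Let $N$ contain the atoms and be $\kappa$-dense in $X$.

\textit{Step 1: the dual statement.} We claim that if $f:N^2\to\R$ and $\phi\ge0$ satisfy
\begin{equation}\label{dualhyp}
|\Delta f(x,y,z)|\le\diam\{w,x,y,z\}^2+\phi(w)\quad\text{for all }w,x,y,z,
\end{equation}
then
\begin{equation}\label{dual}
\sum q_{xy}f(x,y)\le C_0\Big(c(q)+\A(J_q)+\sum_w\ba(w)\phi(w)\Big).
\end{equation}
This implies the lemma. Indeed, fix $f$. By linear programming duality, the maximum of $\sum\lambda\,\Delta f$ under (\ref{t2}) and (\ref{t3}) is the minimum of
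\[
C_0\Big(s\big(c(q)+\A(J_q)\big)+\sum\ba(w)\phi(w)\Big)
\]
over $s\ge0$ and $\phi\ge0$ with $|\Delta f|\le s\diam^2+\phi$. The claim bounds this below by $\sum q_{xy}f(x,y)$, by scaling if $s>0$ and by a limit if $s=0$. So no $f$ separates the functional $f\mapsto\sum q_{xy}f(x,y)$ from the compact convex set of functionals $f\mapsto\sum\lambda\,\Delta f$. It therefore belongs to that set, which is (\ref{t1}).

\textit{Step 2: a partition of unity.} Assume (\ref{dualhyp}) and put $r_0(p)=\min_w(\sqrt{\phi(w)}+|p-w|)$. Choose a smooth $1$-Lipschitz function $r$ with $r_0+\kappa\le r\le r_0+2\kappa$. Using the minimizing $w$ in (\ref{dualhyp}), we get
\begin{equation}\label{local}
|\Delta f(x,y,z)|\le5(r(p)+s)^2\quad\text{if $x,y,z$ are within distance $s$ of $p$}.
\end{equation}
Fix a smooth probability density $\theta$ supported in the unit ball, and write
\[
\theta_{p,\rho}(u)=\rho^{-d}\theta((u-p)/\rho).
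\]
For $x\in N$, let $\chi_x(p)$ be the integral of $\theta_{p,r(p)}$ over the Voronoi cell of $x$ in $\R^d$. These functions are smooth and nonnegative, and their sum is one. Differentiating the kernel gives $\sum_x|d\chi_x(p)|\le C/r(p)$. For $p\in X$, both $\chi_x(p)$ and $d\chi_x(p)$ vanish unless $|x-p|\le3r(p)$. Define
\[
\omega=\sum_{x,y}f(x,y)\,\chi_x\,d\chi_y,\qquad F(p,p')=\sum_{x,y}f(x,y)\,\chi_x(p)\chi_y(p'),\qquad R(p,p')=F(p,p')-\int_{[p,p']}\omega .
\]
Suppose we add $g(x)-g(y)$ to $f(x,y)$, and let $\tilde g=\sum g(x)\chi_x$. Then $\omega$ changes by $-d\tilde g$ and $F$ changes by $\tilde g(p)-\tilde g(p')$. Thus $d\omega$ and $R$ do not change. In particular, in computing them we may replace $f(x,y)$ by $\Delta f(z,x,y)$ for any fixed $z\in N$. Given $p\in X$, take $z$ within distance $\kappa$ of $p$. Then (\ref{local}) yields
\begin{equation}\label{short}
|d\omega(p)|\le C,\qquad |R(p,p')|\le Cr(p)^2\quad\text{if }p'\in X\text{ and }|p-p'|\le r(p)/2 .
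\end{equation}

\textit{Step 3: long segments.} Call a pair $(p,p')\in X^2$ \textit{long} if $|p-p'|>r(p)/2$. Let $M$ be the supremum of $|R(p,p')|/|p-p'|^2$ over long pairs, or zero if there are none. It is finite because $r\ge\kappa$.

Take a long pair, with distance $\ell$ and midpoint $m$. Then $r\le3\ell$ along the segment. The quantity $R(p,m)+R(m,p')-R(p,p')$ is the average of $\Delta f(x,y,z)$ with weights $\chi_x(p)\chi_y(m)\chi_z(p')$. By (\ref{local}) it is $O(\ell^2)$. For each half of the segment, $|R|\le M\ell^2/4$ if that half is long, and $|R|\le C\ell^2$ by (\ref{short}) otherwise. Hence $M\le M/2+C$. Together with (\ref{short}), this gives
\begin{equation}\label{R}
|R(p,p')|\le C(r(p)+|p-p'|)^2\qquad\text{for all }p,p'\in X .
\end{equation}

\textit{Step 4: conclusion.} Put $g(x)=\sum_z\chi_z(x)f(x,z)$. For atoms $x,y$, average the identity
\[
f(x,z)+f(z,z')-f(y,z')-f(x,y)=\Delta f(x,z,z')-\Delta f(x,y,z')
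\]
with weights $\chi_z(x)\chi_{z'}(y)$. By (\ref{local}) and (\ref{R}),
\[
f(x,y)\le g(x)-g(y)+\int_{[x,y]}\omega+C(r(x)+|x-y|)^2 .
\]
Now sum against $q$. The terms in $g$ cancel, since the marginals of $q$ agree. By (\ref{short}) and Lemma \ref{facts}(1), $J_q(\omega)\le C\A(J_q)$. Finally $r(x)\le\sqrt{\phi(x)}+2\kappa$ at each atom, and $\kappa^2|\ba|\le c(q)$. This proves (\ref{dual}).
\end{proof}

\begin{proposition}\label{upper}
Every plan $q$ from $\ba$ to itself satisfies $E(q)\le C(c(q)+\A(J_q))$.
\end{proposition}

\begin{proof}
We define two measures $\bar\mu,\mu$ on $X^5$. Give $(x,x,x,x,x)$ the weight $\ba(x)$ in $\bar\mu$, and give $(x,x,y,y,y)$ the weight $q_{xy}$ in $\mu$. For each coefficient $\lambda=\lambda(w,x,y,z)>0$ of Lemma \ref{triangles}, add the following sequences, each with weight $\lambda$:
\[
\begin{array}{lll}
\text{to }\bar\mu:& (w,x,y,z,w),& (w,y,z,z,w);\\
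\text{to }\mu:& (w,x,z,z,w),& (w,y,y,z,w).
\end{array}
\]
If $\lambda<0$, interchange the two rows and use the weight $|\lambda|$.

The first, third and fourth step laws of $\bar\mu$ and $\mu$ agree by inspection. The second step laws agree off the diagonal by (\ref{t1}). They have the same first marginal, so they agree on the diagonal too.

Fix an integer $K\ge1+2C_0$, depending only on $d$. By (\ref{t2}), we can add the same constant sequences to both measures so that $z_0$ has law $K\ba$. After division by $K$ we have a scheme for $(\iota,q^K)$, where
\[
q^K=(1-1/K)\,\iota+q/K .
\]
By (\ref{t3}), its energy is at most $C(c(q)+\A(J_q))$.

It remains to repeat this $K$ times. Draw $(x,y)$ from $q$ and, independently, $j$ uniformly from $\{1,\dots,K\}$. Put $z_t=x$ for $0\le t<j$ and $z_t=y$ for $j\le t\le K$. Every step law of this sequence is $q^K$, and its endpoint law is $q$. Comparing it with constant sequences in Lemma \ref{schemes}(2) gives $E(q)\le K^2E(q^K)$.
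\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Choose a measure on triples $(x,x',y)$ under which $(x,y)$ has law $q$ and $(x',y)$ has law $\bar q$. Let $q^*$ be the law of $(x,x')$, a plan from $\ba$ to itself. By Lemma \ref{schemes}(3),
\[
c(q^*)+\A(J_{q^*})\le3c(q)+3c(\bar q)+\A(J_q-J_{\bar q}).
\]
Apply Lemma \ref{schemes}(2) to the sequences $(x',x',y)$ and $(x,x',y)$. Since $E(\bar q,\bar q)\le c(\bar q)$, we get $\sqrt{E(\bar q,q)}\le\sqrt{E(q^*)}+\sqrt{c(\bar q)}$. Proposition \ref{upper} and Lemma \ref{schemes}(1) give the upper bound. The lower bound is in Proposition \ref{lower}.
\end{proof}

The area law does not depend on the delivery lines being parallel. It holds for any regular family of transport rays filling a convex region.

\begin{corollary}
Let $\Psi$ be a $C^1$ diffeomorphism from $X\times[0,D]$ onto a convex set $Y\subseteq\R^{d+1}$. Suppose that $\partial_t\Psi/|\partial_t\Psi|=\nabla u\circ\Psi$ for some $u\in C^1(Y)$. For each atom $x$ of $\ba$, place the source at $\Psi(x,0)$ and the consumer at $\Psi(x,D)$. Then the infimal cost of a path in $Y$ compatible with $\iota$ and $q$, minus the cost of delivering $\iota$ along straight lines, is comparable to $c(q)+\A(J_q)$. The constants depend only on $\Psi$.
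\end{corollary}

\begin{proof}
The function $u$ is $1$-Lipschitz and increases at unit rate along each curve $\Psi(x,\cdot)$, so these curves are segments. By the balance of mass, the extra cost of a path in $Y$ is the weighted integral of $|V|-\nabla u\cdot V$ along its edges, where $V$ is the velocity. In $X\times[0,D]$ the same formula holds with the vertical unit vector in place of $\nabla u$.

For a unit vector $e$, we have $|V|-e\cdot V=\frac12|V|\,\big|V/|V|-e\big|^2$. An invertible linear map acts on directions in a bi-Lipschitz way. So $\Psi$ and $\Psi^{-1}$ change the extra cost by bounded factors. Replacing the curved images of the edges by chords does not raise the cost and preserves compatibility. Now apply Theorem \ref{general} with $L=D$, whose upper bound uses only paths in $X\times[0,D]$.
\end{proof}

\subsection{Circles and the Sharp Constant}

Equality in the estimate of (\ref{split}) suggests that the routes of one plan should project to circles, and those of the other plan to circles of the opposite orientation. Both families must use the same edges. The next lemma shows that this is almost possible when the centers have a slowly varying density.

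In this subsection, $C$ depends only on $X$, the number $\delta>0$ is small in terms of $X$, and $C_\delta$ depends on $X$ and $\delta$. Put
\[
n=\lceil1/\delta\rceil,\qquad \rho_0=\sqrt d\,\delta^{-3}h .
\]
We regard $\theta_{p,\rho}\,\zeta$ as a $2$-current of mass one.

\begin{lemma}\label{circles}
Let $\rho\ge\rho_0$, let $B(p,2\rho)\subseteq X$, and let $\zeta$ be an oriented plane. There are a measure $\ba'$ on $B(p,2\rho)\cap h\Z^d$, a plan $q'$ from $\ba'$ to itself, and an $n$-step scheme for $(\iota,q')$ on these lattice points, such that
\[
\ba'(x)\le C\delta^{-2}\rho^{-d-2}h^d,\qquad c_t\le\frac{2\pi+C\delta}{n^2},\qquad c(q')+\A\big(J_{q'}-\partial(\theta_{p,\rho}\,\zeta)\big)\le C\delta
\]
for all $x$ and $t$.
\end{lemma}

\begin{proof}
Let $r=\delta\rho$, so that $\sqrt d\,h\le\delta^2r$. Let $O$ be the oriented disc of radius $r$ about the origin in the plane $\zeta$. Inscribe a regular $n$-gon in $O$, and round its vertices to nearest lattice points $e_j$, $j\in\Z/n\Z$. Then $|e_{j+1}-e_j|\le(1+C\delta)2\pi r/n$. For $z\in h\Z^d$ put
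\[
\beta(z)=\frac1{2\pi r^2n}\int_{z+[0,h)^d}\theta_{p,\rho},\qquad \beta'(z)=\min_j\beta(z-e_j-e_{j+1}).
\]
Since $\theta$ is Lipschitz and $|e_j|\le2\delta\rho$,
\begin{equation}\label{beta}
n\sum_z\beta(z)=\frac1{2\pi r^2},\qquad n\sum_z|\beta(z)-\beta'(z)|\le\frac{C\delta}{r^2}.
\end{equation}
For every $z$ and $j$, let $\bar\mu$ give the weight $\beta(z)$ to the closed sequence $(z+e_{j+t})_{t=0}^n$. Let $\ba'$ be the law of its initial point. The assertions about the support, $\ba'(x)$ and $c_t$ follow at once.

Next, let $\mu'$ give the weight $\beta'(z)$ to each closed sequence $(z-e_{j-t})_{t=0}^n$. In any one step, for each $z$ and $i$, exactly one of these sequences moves from $z-e_{i+1}$ to $z-e_i$. With $z^*=z-e_i-e_{i+1}$, this is the move from $z^*+e_i$ to $z^*+e_{i+1}$, which $\bar\mu$ makes with weight $\beta(z^*)\ge\beta'(z)$. The correspondence $(z,i)\mapsto(z^*,i)$ is bijective. So each step law of $\mu'$ is dominated by that of $\bar\mu$.

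The differences of these step laws are nonnegative, and consecutive differences have matching marginals. Hence they are the step laws of a Markov measure $\mu''$ on sequences. Then $(\bar\mu,\mu'+\mu'')$ is a scheme for $(\iota,q')$, where $q'$ is the endpoint law of $\mu'+\mu''$. By (\ref{beta}), $\mu''$ has mass at most $C\delta/r^2$, and its polygonal paths have length at most $Cr$. Thus $c(q')\le C\delta$. By Lemma \ref{facts}(4), $J_{q'}$ is within $C\delta$, in the norm $\A$, of the total current of these paths. That current is the current of $\bar\mu$ minus the current of $\mu'$, namely
\[
n\sum_z\big(\beta(z)\Gamma_z^++\beta'(z)\Gamma_z^-\big),
\]
where $\Gamma^\pm_z$ is the closed polygon through $z\pm e_0,z\pm e_1,\dots$ in this order.

Both polygons $\Gamma_z^\pm$ are within $C\delta r^2$ of the circle $\partial(z+O)$ in the norm $\A$, because a half turn preserves the orientation of $O$. So is the circle $\partial(u+O)$ for each $u\in z+[0,h)^d$. Using (\ref{beta}) to replace $\beta'$ by $\beta$, we find that $J_{q'}$ is within $C\delta$ of
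\[
\frac1{\pi r^2}\int\theta_{p,\rho}(u)\,\partial(u+O)\,du=\partial(\tilde\theta\,\zeta).
\]
Here $\tilde\theta$ is the average of the translates of $\theta_{p,\rho}$ by the points of $O$. Since $\|\tilde\theta-\theta_{p,\rho}\|_{L^1}\le Cr/\rho=C\delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $A=\A(J_q)$ and $c=c(q)$. By Proposition \ref{lower} and Lemma \ref{schemes}(1), it suffices to prove
\begin{equation}\label{goal}
E(q)\le(2\pi+C\sqrt\delta)A+C_\delta\,c .
\end{equation}
We will place the schemes of Lemma \ref{circles} along a least area surface, and correct the error by Proposition \ref{upper}.

\textit{Step 1: two easy cases.} Fix a ball $B(o,\varrho)\subseteq X$. We have $A\le D\int|x-y|\,dq$, and every nonzero displacement is at least $h$. If $\rho_0>\delta\varrho$, then $A\le Dc/h\le C_\delta c$. Otherwise $|\ba_h|\le C$, so $A^2\le Cc$ by the Cauchy--Schwarz inequality. If in this case $A>\delta^3(\delta\varrho)^{d+2}$, then again $A\le C_\delta c$. Whenever $A\le C_\delta c$, Proposition \ref{upper} gives (\ref{goal}). So we assume
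\begin{equation}\label{small}
\rho_0\le\delta\varrho,\qquad A\le\delta^3(\delta\varrho)^{d+2}.
\end{equation}

\textit{Step 2: the local scale.} Take $T$ and $\nu$ from Lemma \ref{facts}(1) for the cycle $J_q$. We also write $\nu$ for its marginal on $X$. Call a closed ball $B(z,s)$ \textit{heavy} if $\nu(B(z,s))>\delta^3s^{d+2}$, and put
\[
\rho^*(x)=\max\Big\{\rho_0,\ \sup_{B(z,s)\text{ heavy}}\big(s-\delta|x-z|\big)\Big\}.
\]
This function is $\delta$-Lipschitz, and $\rho^*\le\delta\varrho$ by (\ref{small}). We claim that
\begin{equation}\label{scale}
\sum_{x\in h\Z^d,\ \rho^*(x)>\rho_0}h^d\rho^*(x)^2\le C_\delta A .
\end{equation}
For such an $x$, choose a heavy ball with $s-\delta|x-z|\ge\rho^*(x)/2$. Every $p\in B(z,s)$ satisfies $|x-p|\le2s/\delta$ and $s/2\le\rho^*(p)\le4s$. Therefore
\[
\rho^*(x)^2\le4s^2\le\frac{4\,\nu(B(z,s))}{\delta^3s^d}\le C_\delta\int_{\{p:\,|x-p|\le4\rho^*(p)/\delta\}}\rho^*(p)^{-d}\,d\nu(p).
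\]
Summing over $x$ and using $\rho^*\ge h$ proves (\ref{scale}). By mollification, choose a smooth $\delta$-Lipschitz function $\rho$ with $\rho^*\le\rho\le2\rho^*$.

\textit{Step 3: superposition.} For $p\in X$ let $\hat p=p+2\rho(p)(o-p)/\varrho$. By convexity, $B(\hat p,2\rho(p))\subseteq X$. This ball also lies in $B(p,C_1\rho(p))$, where $C_1=2+2D/\varrho$. Integrate with respect to $\nu$ the schemes of Lemma \ref{circles} with data $(\hat p,\rho(p),\zeta)$. The choices in that lemma can be made measurably. All these schemes have $n$ steps and live on the finite set $X\cap h\Z^d$, so their integral is a scheme.

We check that enough mass is available at each lattice point $x$. If the scheme belonging to $p$ uses $x$, then $|x-p|\le C_1\rho(p)$. As $\delta C_1\le1/2$, this gives $\frac23\rho(x)\le\rho(p)\le2\rho(x)$. The ball $B(x,2C_1\rho(x))$ is not heavy, since its radius exceeds $\rho^*(x)$. So the total initial mass at $x$ is at most
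\[
C\delta^{-2}h^d\rho(x)^{-d-2}\,\nu\big(B(x,2C_1\rho(x))\big)\le C\delta h^d\le h^d .
\]
Add constant sequences to make the initial law $\ba_h$. We obtain a plan $q'$ from $\ba_h$ to itself with
\begin{equation}\label{qprime}
E(q')\le(2\pi+C\delta)A,\qquad c(q')+\A(J_{q'}-\partial T')\le C\delta A,\qquad\text{where } T'=\int\theta_{\hat p,\rho(p)}\,\zeta\,d\nu .
\end{equation}

\textit{Step 4: comparison with $J_q$.} For $|u|\le1$ let $\Phi_u(p)=\hat p+\rho(p)u$. On $X$ we have $|\Phi_u(p)-p|\le C\rho(p)$ and $\|D\Phi_u-I\|\le C\delta$. Put $T''=\int\theta(u)\,(\Phi_u)_\#T\,du$. The currents $T'$ and $T''$ are the integrals, with respect to $\theta(u)\,du\,d\nu$, of the $2$-vectors $\zeta$ and $D\Phi_u(p)\zeta$ placed at $\Phi_u(p)$. Hence $\M(T'-T'')\le C\delta A$. Since $\partial T''=\int\theta(u)\,(\Phi_u)_\#J_q\,du$, Lemma \ref{facts}(3) gives
\[
\A(\partial T''-J_q)\le C\sum q_{xy}|x-y|\big(\rho^*(x)+|x-y|\big).
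\]
Where $\rho^*(x)=\rho_0$, we use $\rho_0|x-y|\le C_\delta|x-y|^2$. Elsewhere we use the Cauchy--Schwarz inequality and (\ref{scale}). The right side is then at most $C_\delta c+C_\delta\sqrt{cA}$. With (\ref{qprime}), we conclude that
\[
\A(J_{q'}-J_q)\le C\delta A+C_\delta c .
\]

\textit{Step 5: correction.} Choose a measure on triples $(x,x',y)$ under which $(x,x')$ has law $q'$ and $(x,y)$ has law $q$. Let $q''$ be the law of $(x',y)$. By Lemma \ref{schemes}(3) and Proposition \ref{upper},
\[
E(q'')\le C\big(c(q'')+\A(J_{q''})\big)\le C\delta A+C_\delta c .
\]
By Lemma \ref{schemes}(2),
\[
E(q)\le\big(\sqrt{E(q')}+\sqrt{E(q'')}\big)^2\le(1+\sqrt\delta)E(q')+(1+1/\sqrt\delta)E(q'').
\]
This proves (\ref{goal}).
\end{proof}

\section{The Optimal Transport Problem With Exchange Value}

We now return to (\ref{H}). Take $\ba=\bb=\ba_h$, and fix a $C^1$ vector field $\xi$ on $\R^d$, which we also view as a $1$-form. In the spirit of Hotelling \cite{hotelling}, a good is described by its place of origin. The ideal variety of consumer $y$ is $y-\varepsilon\xi(y)$, and her utility is
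\[
u_y(q_y)=\sum_xs(x,y)\,q_{xy},\qquad s(x,y)=s_0-|y-\varepsilon\xi(y)-x|^2,
\]
with $s_0$ large enough that $s>0$. She faces prices $p_{yy}=s(y,y)$ and $p_{xy}>s(x,y)$ for $x\ne y$, and her wealth is $h^dp_{yy}$. This is a version, with many consumers, of the two-consumer example in \cite{XX}. As there, $\bar q=\iota$ and $e_y(p_y,u)=u$. Hence
\[
S(q)-S(\iota)=\int g\,dq,\qquad g(x,y)=2\varepsilon\,\xi(y)\cdot(y-x)-|y-x|^2,
\]
and $q$ is acceptable exactly when $\sum_xg(x,y)q_{xy}\ge0$ for every $y$.

The gains are of order $\varepsilon^2$, while the area law predicts a surcharge of order $\varepsilon/L$. We therefore fix $\tau>0$ and set
\[
\sigma=\frac{\tau}{L\varepsilon},\qquad \widehat H(G)=\frac L\varepsilon\big(H_{1,\sigma}(G)-L|\ba_h|\big)
\]
for $G$ compatible with $\iota$. Let $\mathcal K$ be the set of bounded vector fields $v$ that vanish outside $X$, satisfy $\operatorname{div}v=0$ in the sense of distributions on $\R^d$, and obey $|v-\xi|\le|\xi|$ almost everywhere. Each such field is a cycle. Define
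\[
I(v)=\pi\A(v)-\tau\int_X\big(2\,\xi\cdot v-|v|^2\big).
\]
The set $\mathcal K$ is convex, weakly compact in $L^2$, and contains $0$. The functional $I$ is strictly convex and weakly lower semicontinuous. So it has a unique minimizer $v^*$ in $\mathcal K$.

\begin{theorem}\label{limit}
In the economy above, the following hold.
\begin{enumerate}
\item $\displaystyle\lim_{\varepsilon\to0,\ L\to\infty}\ \limsup_{h\to0}\ \big|\inf\widehat H-I(v^*)\big|=0$.
\item Suppose that along a sequence $h\to0$, $\varepsilon\to0$, $L\to\infty$ and $\widehat H(G)\to I(v^*)$. If $q$ attains $\mathcal V(G)$, then $J_q/\varepsilon$ converges weakly to $v^*$.
\item $v^*\neq0$ if and only if
\[
\tau>\tau^*:=\frac\pi2\ \inf_{v\in\mathcal K\setminus\{0\}}\frac{\A(v)}{\int\xi\cdot v}.
\]
\item If $2\tau\max_X|d\xi|<\pi$, then for all small $\varepsilon$, all large $L$ and every $h$, the system of vertical lines is an exact minimizer of $H_{1,\sigma}$.
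\end{enumerate}
\end{theorem}

No consumer may lose from the exchange, and rounding a continuous plan to the lattice could violate this. The following lemma avoids the difficulty.

\begin{lemma}\label{rounding}
Let $U$ be an open subset of $\R^{2d}$ contained in $X\times X$. Let $\mu$ be a finite measure concentrated on $U$, whose two marginals are equal and at most Lebesgue measure. Then there are measures $\mu_h$ on $U\cap h\Z^{2d}$, whose two marginals are equal and at most $\ba_h$, that converge weakly to $\mu$ as $h\to0$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Partition $U$ into countably many dyadic cubes $B_i\times B_i'$ of diameter at most $\eta$. Let $(z_t)_{t\in\Z}$ be the stationary Markov chain with step law $\mu$. On each trajectory, let $i$ be the least index such that some step lies in $B_i\times B_i'$. By Poincar\'e recurrence, such steps almost surely occur infinitely often in both directions.

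Cut the trajectory at these steps. Each resulting block starts in $B'_i$ and ends in $B_i$. Close it into a finite cycle by a step from its last point to its first. The new step again lies in $B_i\times B'_i$. If $z'$ is the successor of $z_0$ in its cycle, then $(z_0,z')$ is within $\eta$ of $(z_0,z_1)$.

Let $F_\kappa$ be the event that all steps of the cycle through $z_0$ are at distance at least $\kappa$ from the complement of $U$. As $\kappa\to0$, it increases to an event of full measure. Moving the origin of time to its cyclic successor is a bijection of the space of trajectories that is piecewise a power of the shift. It therefore preserves the measure, and it preserves $F_\kappa$. So the law of $(z_0,z')$ on $F_\kappa$ has equal marginals, and they are at most Lebesgue measure.

Round both points to the nearest lattice points. For small $h$ the rounded pair stays in $U$, and the marginals are equal and at most $\ba_h$. Letting $h$, then $\kappa$, then $\eta$ tend to zero and taking a diagonal family proves the lemma.
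\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Let $\Lambda$ be the Lipschitz constant of $\xi$ on $X$. By (\ref{reduce}), $\inf\widehat H$ is the infimum over acceptable plans of
\[
W(q)=\frac{L\,P_L(\iota,q)}{\varepsilon}-\frac{\tau}{\varepsilon^2}\int g\,dq .
\]
Moreover, $\widehat H(G)\ge W(q)$ whenever $q$ attains $\mathcal V(G)$.

\textit{Lower bound.} Consider acceptable plans $q$ along a sequence with $h,\varepsilon\to0$ and $L\to\infty$. From $\int g\,dq\ge0$ and the Cauchy--Schwarz inequality, $c(q)\le C\varepsilon^2$. Thus $J_q/\varepsilon$ has bounded mass. Put
\[
v_q(y)=\frac1{\varepsilon h^d}\sum_xq_{xy}(y-x).
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
0\le\frac1{\varepsilon^2h^d}\sum_xg(x,y)q_{xy}\le2\,\xi(y)\cdot v_q(y)-|v_q(y)|^2 .
\end{equation}
In particular $|v_q(y)-\xi(y)|\le|\xi(y)|$. Extend $v_q$ as a constant on the cell of each consumer, and by zero elsewhere. Let $v$ be a weak limit in $L^2$ along a subsequence. It vanishes outside $X$ and satisfies $|v-\xi|\le|\xi|$. For a smooth $1$-form $\omega$,
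\[
J_q(\omega)=\varepsilon h^d\sum_y\omega(y)\cdot v_q(y)+O(c(q)).
\]
So $J_q/\varepsilon\to v$ weakly, which shows that $v\in\mathcal K$. By Theorem \ref{sharp} and Lemma \ref{facts}(5), $LP_L(\iota,q)/\varepsilon\to\pi\A(v)$. With (\ref{jensen}), this gives
\[
\liminf W(q)\ge I(v)\ge I(v^*)
\]
along the subsequence. This proves the lower bound in (1). Since $v^*$ is unique, it also proves (2).

\textit{Upper bound.} Fix $0<\delta<1$ and let $v=(1-\delta)v^*$. A Borel representative can be chosen so that
\begin{equation}\label{slack}
2\,\xi\cdot v-|v|^2\ge\delta|v|^2\quad\text{everywhere}.
\end{equation}
Lebesgue measure on $X$ is a stationary solution of the continuity equation with the bounded velocity $v$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a measure $\Pi$ on integral curves $\gamma:[0,\varepsilon]\to X$ of $v$ under which each $\gamma(t)$ has Lebesgue measure on $X$ as its law. Let $\mu$ be the part of the law of $(\gamma(0),\gamma(\varepsilon))$ off the diagonal. The curves have length $O(\varepsilon)$, and their total current is $\varepsilon v$. Hence
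\[
c(\mu)\le C\varepsilon^2,\qquad\A(J_\mu-\varepsilon v)\le C\varepsilon^2 .
\]
The squared length of $\gamma$ is at most $\varepsilon\int_0^\varepsilon|v(\gamma)|^2dt$. It follows that
\[
g(\gamma(0),\gamma(\varepsilon))\ge\varepsilon\int_0^\varepsilon\big(2\,\xi\cdot v-(1+2\Lambda\varepsilon)|v|^2\big)(\gamma(t))\,dt .
\]
Integrating with respect to $\Pi$ gives
\[
\int g\,d\mu\ge\varepsilon^2\int(2\,\xi\cdot v-|v|^2)-C\varepsilon^3 .
\]
If $2\Lambda\varepsilon<\delta$, then (\ref{slack}) also shows that $\mu$ is concentrated on the open set $U=\{g>0\}\cap\operatorname{int}(X\times X)$.

Take $\mu_h$ from Lemma \ref{rounding}, and complete it to a plan $q_h$ by adding mass on the diagonal. Since $g\ge0$ on its support, $q_h$ is acceptable. As $h\to0$, the numbers $c(q_h)$, $\int g\,dq_h$ and $\A(J_{q_h})$ converge to the corresponding numbers for $\mu$, the last by Lemma \ref{facts}(5). Theorem \ref{sharp} now gives, for $L\ge C_\eta$ and small $\varepsilon$,
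\[
\limsup_{h\to0}W(q_h)\le I(v)+\eta\,\A(v)+C(1+\eta+C_\eta)\,\varepsilon .
\]
Let $\varepsilon\to0$ and $L\to\infty$, and then let $\eta,\delta\to0$. This completes (1).

\textit{The threshold.} For $v\in\mathcal K\setminus\{0\}$ we have $2\int\xi\cdot v\ge\int|v|^2>0$. If $\tau\le\tau^*$, then $I(v)\ge\tau\int|v|^2$, so $v^*=0$. If $\tau>\tau^*$, then $I(tv)<0$ for some $v\in\mathcal K$ and small $t>0$. This proves (3).

For (4), note that $\xi(y)\cdot(y-x)\le\int_{[x,y]}\xi+\frac\Lambda2|x-y|^2$. By Lemma \ref{facts}(1), every plan satisfies
\[
\int g\,dq\le2\varepsilon\max_X|d\xi|\,\A(J_q)-(1-\Lambda\varepsilon)\,c(q).
\]
Apply Theorem \ref{sharp} with $\eta=\pi-2\tau\max_X|d\xi|$. For $L\ge C_\eta$ we obtain
\[
\varepsilon W(q)\ge\big(\tau/\varepsilon-\tau\Lambda-C_\eta\big)\,c(q),
\]
which is nonnegative for small $\varepsilon$. The vertical system has $\widehat H=0$, so it is a minimizer.
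\end{proof}

The ratio in (3) compares an area with a flux. A similar ratio, with length in place of area, determines the first critical field of a superconductor \cite{RSS}. When $d=2$, each $v\in\mathcal K$ equals $(\partial_2\psi,-\partial_1\psi)$ for a Lipschitz function $\psi$ vanishing outside $X$. The only current spanning $v$ is then the plane with multiplicity $\psi$, and
\[
I(v)=\int_X\big(\tau|\nabla\psi|^2+\pi|\psi|-2\tau\,\psi\operatorname{curl}\xi\big).
\]
This is the two-phase obstacle functional (see \cite{PSU}) with a source term. The requirement that no consumer lose becomes a constraint on $\nabla\psi$. We end with an example showing that the constant in (4) cannot be improved.

\begin{example}
Let $X$ be the unit disc and $\xi(y)=(-y_2,y_1)$, so that tastes are rotated slightly against the orders, as in the introduction. Here $\operatorname{curl}\xi=2$, so $\int\xi\cdot v=2\int\psi\le2\A(v)$, and
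\[
I(v)\ge\int_X\big(\tau|v|^2-(2\tau-\pi/2)\,\xi\cdot v\big).
\]
Equality holds when $v$ is a nonnegative multiple of $\xi$ on $X$, for then $\psi\ge0$. Minimizing the integrand pointwise over $|v-\xi|\le|\xi|$ gives
\[
v^*=\Big(1-\frac{\pi}{4\tau}\Big)_+\xi\quad\text{on }X,\qquad I(v^*)=-\frac{\pi\tau}2\Big(1-\frac\pi{4\tau}\Big)_+^2 .
\]
Take $\varepsilon$ small, $L$ large, and then $h$ small. If $\tau<\pi/4$, separate vertical lines are optimal. If $\tau>\pi/4$, a system whose routes meet is strictly better, although transportation has no economies of scale. In the limit, the mean displacement of goods is then the fraction $1-\pi/(4\tau)$ of the displacement that consumers would like.
\end{example}

\begin{thebibliography}{99}
\bibitem{almgren} F. Almgren, Optimal isoperimetric inequalities, Indiana Univ. Math. J. 35 (1986), 451--547.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
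\bibitem{book} M. Bernot, V. Caselles and J.-M. Morel, \textit{Optimal Transportation Networks: Models and Theory}, Lecture Notes in Math. 1955, Springer, 2009.
\bibitem{federer} H. Federer, \textit{Geometric Measure Theory}, Springer, 1969.
\bibitem{sewing} D. Feyel and A. de La Pradelle, Curvilinear integrals along enriched paths, Electron. J. Probab. 11 (2006), 860--892.
\bibitem{gilbert} E. N. Gilbert, Minimum cost communication networks, Bell System Tech. J. 46 (1967), 2209--2227.
\bibitem{hotelling} H. Hotelling, Stability in competition, Economic Journal 39 (1929), 41--57.
\bibitem{OS} J. M. Ostroy and R. M. Starr, Money and the decentralization of exchange, Econometrica 42 (1974), 1093--1113.
\bibitem{PSU} A. Petrosyan, H. Shahgholian and N. Uraltseva, \textit{Regularity of Free Boundaries in Obstacle-Type Problems}, Amer. Math. Soc., 2012.
\bibitem{RSS} C. Rom\'an, E. Sandier and S. Serfaty, Bounded vorticity for the 3D Ginzburg--Landau model and an isoflux problem, Proc. London Math. Soc. 126 (2023).
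\bibitem{villani} C. Villani, \textit{Topics in Optimal Transportation}, Amer. Math. Soc., 2003.
\bibitem{whitney} H. Whitney, \textit{Geometric Integration Theory}, Princeton Univ. Press, 1957.
\bibitem{xia1} Q. Xia, Optimal paths related to transport problems, Commun. Contemp. Math. 5 (2003), 251--279.
\bibitem{survey} Q. Xia, Branching pattern modeling: a geometric measure theory approach, arXiv:2611.13338.
\bibitem{XS} Q. Xia and H. Sun, Map-compatible decomposition of transport paths, preprint, 2023.
\bibitem{XX} Q. Xia and S. Xu, The exchange value embedded in a transport system, arXiv:1001.5232.
\bibitem{XX2} Q. Xia and S. Xu, On the ramified optimal allocation problem, arXiv:1103.0571.
\bibitem{XX3} Q. Xia and S. Xu, Ramified optimal transportation with payoff on the boundary, arXiv:2009.07812.
\end{thebibliography}

\end{document}
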